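# Sharp regularity thresholds for gradient descent with noise injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shalova, Schlichting and Peletier showed that gradient descent with non-degenerate noise injection converges to the gradient flow of a regularizer on the zero-loss manifold, as the step size $\alpha$ and the noise level $\sigma$ tend to zero at arbitrary rates. Their theorem uses three derivatives of the loss, although the limit equation contains none. We determine how far this hypothesis can be weakened.

For losses with a $\gamma$-Hölder Hessian and a smooth noise term there are three regimes, separated by two explicit power laws in $\alpha$ and $\sigma$. In the first, the gradient flow is the only limit. In the second, all limits satisfy $\frac{d}{dt}\mathrm{Reg}(W)\le-|\dot W|^2$, and there is a single loss on $\mathbb R^4$ for which every such curve is a subsequential limit. In the third, there is a single loss for which every continuous curve is a subsequential limit. For arbitrary rates, convergence to the flow is therefore guaranteed only for $\gamma=1$, while the regularizer is guaranteed not to increase exactly when $\gamma\ge(\sqrt5-1)/2$.

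## 1 Introduction

### 1.1 Noise injection and the smoothness of the loss

In an overparameterized model the zeros of the loss $L$ form a manifold $\Gamma$, and the randomness in the training algorithm decides where on $\Gamma$ the iterates go. Shalova, Schlichting and Peletier [SSP24] brought many sources of randomness into the single scheme

$$w_{k+1}=w_k-\alpha\nabla_w\hat L(w_k,\eta_k),\qquad \hat L(w,0)=L(w),\tag{1.1}$$

where the $\eta_k$ are independent and centered with covariance $\sigma^2I$. They found two time scales of motion along $\Gamma$. On the faster one, $W(t)=w_{\lfloor t/\alpha\sigma^2\rfloor}$ converges as $\alpha,\sigma\to0$ to the solution of

$$\dot W=-P(W)\nabla\mathrm{Reg}(W),\qquad \mathrm{Reg}(w)=\tfrac12\Delta_\eta\hat L(w,0),\tag{1.2}$$

where $P$ projects onto the tangent space of $\Gamma$ [SSP24, Theorem 4.1]. The loss is assumed to be $C^3$. For bounded or Gaussian noise, no relation between $\alpha$ and $\sigma$ is needed.

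The slower dynamics, found by Li, Wang and Arora [LWA22], is written in terms of $\nabla^3L$. Equation (1.2) is different: it is determined by the set $\Gamma$ and the noise term $G=\hat L-L$. One might therefore expect that the third derivative is a by-product of the proof, and that any loss with a restoring force towards $\Gamma$ gives the same limit.

We show that this is false, and find what holds instead. We keep $\Gamma$ and $G$ smooth, so that (1.2) is unaffected, and assume only that $\nabla^2L$ is Hölder continuous with exponent $\gamma\in(0,1]$.

### 1.2 The first threshold

The exponents can be guessed from a scaling heuristic. The iterates fluctuate around $\Gamma$ with amplitude

$$r:=\sigma\sqrt\alpha .$$

At this distance from $\Gamma$, the tangential part of $\nabla L$ can be as large as $r^{1+\gamma}$. It competes with the regularizing force, which has size $\sigma^2$. The condition $r^{1+\gamma}\ll\sigma^2$ reads

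$$\alpha\ll\sigma^{\theta_1},\qquad \theta_1:=2\,\frac{1-\gamma^2}{(1+\gamma)^2}.$$

**Formal Theorem A.** *The iterates follow (1.2) for every loss of class $C^{2,\gamma}$ if and only if $\alpha\ll\sigma^{\theta_1}$.*

### 1.3 The second threshold

Beyond the first threshold the roughness of $L$ exerts a larger force than the regularizer. One might expect the regularizer to become irrelevant at once, but it does not. The *mean* of the rough force is nearly the gradient of a very small function. It can brake or deflect the iterates, but it cannot carry them uphill.

The *fluctuation* of the rough force acts along $\Gamma$ as a heat bath of temperature $r^{2+2\gamma}$. An anisotropic bath can drive a ratchet whose teeth are about as high as the temperature. Teeth of width $\ell$ in a $C^{2,\gamma}$ function have height $\ell^{2+\gamma}$ and exert a force $\ell^{1+\gamma}$. This suggests setting

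$$\ell:=r^{\frac{2+2\gamma}{2+\gamma}},\qquad \ell^{1+\gamma}=r^\kappa,\qquad \kappa:=\frac{2(1+\gamma)^2}{2+\gamma}.\tag{1.3}$$

The ratchet is negligible when $r^\kappa\ll\sigma^2$, that is, when

$$\alpha\ll\sigma^{\theta_2},\qquad \theta_2:=2\,\frac{1-\gamma-\gamma^2}{(1+\gamma)^2}.$$

Call a Lipschitz curve $W$ in $\Gamma$ *dissipative* if

$$\frac{d}{dt}\mathrm{Reg}(W)\le-|\dot W|^2\quad\text{for almost every }t.\tag{1.4}$$

Solutions of (1.2) satisfy (1.4) with equality.

**Formal Theorem B.** *All limits of the iterates are dissipative, for every loss of class $C^{2,\gamma}$, if and only if $\alpha\ll\sigma^{\theta_2}$. This holds for all sequences $\alpha,\sigma\to0$ if and only if $\gamma\ge(\sqrt5-1)/2$.*

For the model in Section 5, in which $\Gamma$ and $G$ are fixed and only $L$ varies, we obtain the complete list of possible limits from a given starting point.

| Regime | For $\gamma=1/2$ | Possible limit curves |
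|---|---|---|
| $\alpha\ll\sigma^{\theta_1}$ | $\alpha\ll\sigma^{2/3}$ | the gradient flow only |
| $\sigma^{\theta_1}\ll\alpha\ll\sigma^{\theta_2}$ | $\sigma^{2/3}\ll\alpha\ll\sigma^{2/9}$ | exactly the dissipative curves |
| $\sigma^{\theta_2}\ll\alpha$ | $\sigma^{2/9}\ll\alpha$ | every continuous curve |

### 1.4 Contributions

1. We prove convergence to (1.2) for losses below $C^3$ (Theorem 4.1).
2. We prove (1.4) in a larger range, in which no limit equation holds (Theorem 4.2).
3. In each of the last two regimes we construct one loss that produces all the curves in the table (Theorem 5.1). Both thresholds are sharp, including the borderline cases (Corollary 5.2).

## 2 Related Work

**Motion along the zero-loss manifold.** The limits in [LWA22, SSP24] rest on Katzenberger's theorem [Kat91], which applies Itô's formula to the limit map of the gradient flow of $L$. That map need not be $C^2$ in our setting, and we do not use it. The direct analyses of label noise in [BGVV20, DML21] also use third-order information. Recent work relaxes other hypotheses, allowing singular analytic zero sets [Lar26], flat minima [ZMM26], or large deterministic steps [MV26]. We know of no earlier result that identifies the smoothness needed for (1.2), or a regime in which only (1.4) survives.

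**Rough energies and ratchets.** The braking and deflection of gradient flows by small wiggles are classical [ACJ96, Men02], and the formula in Section 5.2 is of that type. Kong and Tao [KT20] study deterministic gradient descent on multiscale losses. Transport in a periodic potential coupled to unequal temperatures is the mechanism of Feynman's ratchet [MS98, Rei02]. In our examples the injected noise has no tangential component, so the loss has to produce the heat bath as well as the ratchet. The use of two scales gives the exponent $\kappa$.

**Methods.** We use correctors and perturbed test functions in the manner of [BLP78, Kus84]. The heat bath is built from Nash's spirals [Nas54], and Lemma 4.4 uses the cancellation behind Young's integral [You36].

The Lyapunov function in Lemma 3.3 combines the Moreau envelope, as used by Davis and Drusvyatskiy [DD19], with the cubic penalty of Nesterov and Polyak [NP06]. For Lipschitz Hessians, the balance between temperature and force in that lemma corresponds to the step size $\varepsilon^{3/2}$ in the analysis of SGD by Fang, Lin and Zhang [FLZ19].

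The form of our conclusions, with an energy law above a Hölder exponent and flexibility below it, parallels Onsager's conjecture [Ise18].

## 3 Notation and Preliminaries

### 3.1 Notation

We fix positive sequences $\alpha_n,\sigma_n\to0$, usually omit $n$, and state all estimates for large $n$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$ or on the iteration number $k$. We write $a\ll b$ if $a/b\to0$. The supremum norm is $\|\cdot\|_\infty$ and the Hölder seminorm is $[\cdot]_\gamma$. The definitions in the introduction give

$$\frac{r^{1+\gamma}}{\sigma^2}=\Big(\frac{\alpha}{\sigma^{\theta_1}}\Big)^{\frac{1+\gamma}2},\qquad \frac{r^{\kappa}}{\sigma^2}=\Big(\frac{\alpha}{\sigma^{\theta_2}}\Big)^{\frac\kappa2},\qquad \kappa<1+2\gamma,\qquad r^{1+\gamma}\le\ell\ll r.\tag{3.1}$$

For random variables, $\|\cdot\|_p$ is the $L^p$ norm. We write $Z_k=O_*(a)$ if $\sup_k\|Z_k\|_p=O(a)$ as $n\to\infty$ for every finite $p$, and define $o_*(a)$ likewise. These bounds can be multiplied, by Hölder's inequality. The symbol $\mathbb E_k$ denotes expectation given $\eta_0,\dots,\eta_{k-1}$. A sequence of processes is *C-tight* if it is tight in the Skorokhod space and all its limit points are continuous.

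### 3.2 Problem setting

**Definition 3.1.** An *admissible system of class $\gamma\in(0,1]$* is an iteration (1.1) in $\mathbb R^m$ with the following properties.

1. $\hat L=L+G\ge0$, where $L\in C^{2,\gamma}_{\rm loc}$, $G\in C^\infty$ and $G(w,0)=0$. Every derivative of $G$ grows at most polynomially in $\eta$, locally uniformly in $w$.
2. $\Gamma=\{L=0\}$ is a smooth embedded submanifold, $\ker\nabla^2L(x)=T_x\Gamma$ for $x\in\Gamma$, and $w_0\in\Gamma$.
3. $\eta_k=\sigma\zeta_k$, where the $\zeta_k$ are i.i.d. with a fixed law that has mean zero, identity covariance and finite moments of all orders.

We fix $T>0$ and put $N=\lfloor T/r^2\rfloor$ and $W_n(t)=w_{\lfloor t/r^2\rfloor}$ for $t\in[0,T]$.

Nonnegativity of $\hat L$ is also part of [SSP24, Definition 3.1]. It makes $\eta=0$ a minimizer of $G(x,\cdot)$ for $x\in\Gamma$, so $\nabla_\eta G(x,0)=0$ there. The second-order condition and differentiation along $\Gamma$ give

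$$\mathrm{Reg}\ge0\quad\text{and}\quad P\,\nabla_w\nabla_\eta G(\cdot,0)=0\qquad\text{on }\Gamma.\tag{3.2}$$

### 3.3 Coordinates near the zero-loss set

Let $K$ be the compact set of points of $\Gamma$ within distance $1+\sqrt{T\,\mathrm{Reg}(w_0)}$ of $w_0$. The nearest-point projection $\pi$ onto $\Gamma$ is smooth on a neighbourhood of $\Gamma$. Choose a smooth cutoff $0\le\varrho\le1$ with compact support in that neighbourhood and equal to $1$ near $K$. Choose another, $\varrho_0$, equal to $1$ on the unit ball. For $x,y\in\mathbb R^m$ define

$$R=\varrho\,\mathrm{Reg}\circ\pi,\qquad A=\varrho\,(\nabla^2L+P)\circ\pi+(1-\varrho)I,\qquad B=\varrho\,\nabla_w\nabla_\eta G(\pi(\cdot),0),$$

$$\Lambda(x,y)=\varrho(x)\varrho_0(y)\,L\big(\pi(x)+(I-P(\pi(x)))y\big),\qquad b=\nabla_x\Lambda .$$

The functions $R\ge0$ and $B$ are smooth with compact support, and $\nabla R=P\nabla\mathrm{Reg}$ on $K$. The matrix $A$ is bounded, $\gamma$-Hölder and uniformly positive definite. The function $\Lambda$ is $C^{2,\gamma}$ with compact support. Both $\Lambda$ and $\nabla\Lambda$ vanish on $\{y=0\}$, and differentiating in $x$ shows that $\nabla b$ does too. Hence

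$$|b(x,y)|\lesssim|y|^{1+\gamma},\qquad|\nabla b(x,y)|\lesssim|y|^\gamma,\qquad[\nabla b]_\gamma\lesssim1.\tag{3.3}$$

**Lemma 3.2.** *There are adapted processes $x_k,y_k$ with $x_0=w_0$, $y_0=0$, and martingale differences $m_k=O_*(\alpha\sigma^2)$, such that*

$$x_{k+1}=x_k-\alpha b(x_k,y_k)-\alpha\sigma^2\nabla R(x_k)+m_k+o_*(\alpha\sigma^2),\tag{3.4}$$

$$y_{k+1}=(I-\alpha A(x_k))y_k-\alpha\sigma B(x_k)\zeta_k+O_*(\alpha r^{1+\gamma}+\alpha\sigma^2).\tag{3.5}$$

*They satisfy $y_k=O_*(r+\sigma^2)$, and $\max_{k\le N}|y_k|\to0$ in probability.*

*Suppose in addition that $X_n(t)=x_{\lfloor t/r^2\rfloor}$ is C-tight and that each limit point $X$ almost surely satisfies*

$$R(X(t))+\frac{|X(t)-X(s)|^2}{t-s}\le R(X(s))\qquad(0\le s<t\le T).\tag{3.6}$$

*Then $\|W_n-X_n\|_\infty\to0$ in probability, and each limit point is almost surely a dissipative curve in $K$.*

*Proof.* Take $\delta_0\in(0,1)$ so small that $\varrho=1$ near the tube $\mathcal T=\{w:\pi(w)\in K,\ |w-\pi(w)|\le\delta_0\}$. Let $\tau$ be the first $k$ with $w_k\notin\mathcal T$. For $k\le\tau$ set $x_k=(\varrho\pi)(w_k)$ and $y_k=w_k-x_k$. From $\tau$ onwards, continue by (3.4)–(3.5) with $m_k$ and the remainders equal to zero.

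Let $k<\tau$, and drop the index. Write $O_\zeta(a)$ for a term bounded by $Ca(1+|\zeta|)^C$. Taylor expansion gives

$$\nabla L(w)=\nabla^2L(x)y+O(|y|^{1+\gamma}),\qquad \nabla\pi(w)=P(x)+O(|y|),\qquad b(x,y)=P(x)\nabla L(w)+O(|y|^2),$$

$$\nabla_wG(w,\sigma\zeta)=\sigma B(x)\zeta+O_\zeta(\sigma|y|+\sigma^2),\qquad \mathbb E_k\nabla_wG(w,\sigma\zeta)=\sigma^2\nabla\mathrm{Reg}(w)+O(\sigma^3).$$

The increment of $w$ is $O_\zeta(\alpha|y|+\alpha\sigma)$. Expand $\varrho\pi$ to first order with a quadratic remainder, and let $m_k$ be the centered part of the linear term. Since $P(x)B(x)=0$ by (3.2), we have $m_k=O_\zeta(\alpha\sigma|y|+\alpha\sigma^2)$. The remainder in (3.4) is $\alpha\,O_\zeta(|y|^2+r^2+\sigma^3)$.

Subtract (3.4) from the increment of $w$, and use $\nabla^2L(x)y=A(x)y$. This gives (3.5) with remainder $\alpha\,O_\zeta(|y|^{1+\gamma}+\sigma^2)$.

Before $\tau$ we have $|y|^{1+\gamma}\le\delta_0^\gamma|y|$. So for small $\delta_0$, all $k$ and all $j\ge2$, the increment $\Delta=y_{k+1}-y_k$ satisfies

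$$y_k\cdot\mathbb E_k\Delta\le-c\alpha|y_k|^2+C\alpha\sigma^4,\qquad \mathbb E_k|\Delta|^j\le C_j(\alpha^2|y_k|^j+\alpha r^j).$$

Expanding $|y_k+\Delta|^{2p}$ and applying Young's inequality, we obtain for each integer $p\ge1$

$$\mathbb E_k|y_{k+1}|^{2p}\le(1-c\alpha)|y_k|^{2p}+C_p\,\alpha(r+\sigma^2)^{2p}.$$

Thus $y_k=O_*(r+\sigma^2)$, and the stated bounds on $m_k$ and the remainders follow. For $p=1$, the maximal inequality for nonnegative supermartingales gives

$$\mathbb P\Big(\max_{k\le N}|y_k|>\varepsilon\Big)\lesssim\varepsilon^{-2}N\alpha(r+\sigma^2)^2\lesssim\varepsilon^{-2}(\alpha+\sigma^2)\to0.$$

For the last assertion, (3.6) and $R\ge0$ imply $|X(t)-w_0|^2\le T\,\mathrm{Reg}(w_0)$. So with probability tending to one, up to step $N$, the $y_k$ and the increments of $x_k$ are uniformly small and $|x_k-w_0|\le\frac12+\sqrt{T\,\mathrm{Reg}(w_0)}$.

If $\tau\le N$ on this event, then $w_\tau$ is close to $x_{\tau-1}\in K$. Hence $x_\tau=\pi(w_\tau)\in K$ and $w_\tau\in\mathcal T$, a contradiction. Therefore $W_n-X_n\to0$ and $X$ takes values in $K$. Finally, $R$ is Lipschitz, so (3.6) makes $X$ Lipschitz. Letting $t\downarrow s$ gives (1.4). ∎

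### 3.4 A Lyapunov function

If an energy is used as its own Lyapunov function, the noise causes an error proportional to the largest eigenvalue of its Hessian. This is too large for the sharp threshold. The next lemma, proved in Appendix A, provides a substitute whose error does not depend on the Hessian.

**Lemma 3.3.** *For $\varepsilon\in(0,1)$ and $C_0\ge1$ there are $\delta,C>0$, depending only on $\varepsilon,C_0,m$, with the following property. Let $\mathcal E\in C^4(\mathbb R^m)$ and $a>0$ satisfy*

$$\|\nabla^3\mathcal E\|_\infty,\ \|\nabla^4\mathcal E\|_\infty\le C_0,\qquad a\,(1+\|\nabla\mathcal E\|_\infty+\|\nabla^2\mathcal E\|_\infty)\le\delta.$$

*Then there are Borel maps $\mathcal V:\mathbb R^m\to\mathbb R$ and $u:\mathbb R^m\to\mathbb R^m$, with $|\mathcal V-\mathcal E|\le\|\nabla\mathcal E\|_\infty^{3/2}$ and $|u|\le2\|\nabla\mathcal E\|_\infty$, such that for all $x,g\in\mathbb R^m$*

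$$\mathcal V\big(x-a\nabla\mathcal E(x)+g\big)\le\mathcal V(x)-(1-\varepsilon)a|u(x)|^2+u(x)\cdot g+C\Big(a+\frac{|g|^4}a\Big).\tag{3.7}$$

## 4 Main Results

### 4.1 The gradient-flow regime

**Theorem 4.1.** *Consider an admissible system of class $\gamma$. If $\alpha_n/\sigma_n^{\theta_1}\to0$, then $W_n$ converges in probability, uniformly on $[0,T]$, to the solution of (1.2) starting at $w_0$.*

*Proof.* By (3.1), (3.3) and Lemma 3.2, $b(x_k,y_k)=O_*(r^{1+\gamma}+\sigma^{2+2\gamma})=o_*(\sigma^2)$. Also $\sum_{k<N}\mathbb E|m_k|^2\lesssim\alpha\sigma^2\to0$. Summing (3.4) and using Doob's inequality gives

$$X_n(t)=w_0-\int_0^t\nabla R(X_n(s))\,ds+o(1),$$

uniformly in probability. By Gronwall's inequality, $X_n$ converges to the solution of $\dot X=-\nabla R(X)$. This solution satisfies (3.6) by the Cauchy–Schwarz inequality. Lemma 3.2 shows that it is also the limit of $W_n$ and that it lies in $K$, where $\nabla R=P\nabla\mathrm{Reg}$. ∎

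### 4.2 The dissipative regime

**Theorem 4.2.** *Consider an admissible system of class $\gamma$. If $\alpha_n/\sigma_n^{\theta_2}\to0$, then $(W_n)$ is C-tight, and every limit point is almost surely a dissipative curve in $\Gamma$ starting at $w_0$.*

**Remark 4.3.** For $\gamma\ge(\sqrt5-1)/2$ we have $\theta_2\le0$. The theorem then applies to all sequences $\alpha_n,\sigma_n\to0$, including at the critical exponent.

*Proof of Theorem 4.2.* We may argue along subsequences. By Theorem 4.1 and (3.1), it suffices to treat the case

$$r^2+r^\kappa\ll\sigma^2\lesssim r^{1+\gamma}.\tag{4.1}$$

This forces $\gamma<1$, $y_k=O_*(r)$ and $r^{1+2\gamma}\ll\sigma^2$. We first average over the normal variable and then apply Lemma 3.3 at the scale $\ell$.

For a function $f$ of $x$ and $t\in(0,1]$, let $f_t$ be its convolution with a fixed even, nonnegative, compactly supported mollifier at scale $t$. If $f$ is $\gamma$-Hölder, then

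$$|f_t-f|\lesssim t^\gamma,\qquad|\nabla^l\partial_t^jf_t|\lesssim t^{\gamma-l-j}\quad(l+j\ge1).\tag{4.2}$$

*Part 1: The frozen normal chain.* Put $S(x)=I-\alpha A_r(x)$, and let $(\zeta_i')$ be an independent copy of the noise. Define

$$Y(x)=-\alpha\sigma\sum_{i\ge0}S^iB\,\zeta'_i,\qquad Y_j(x,y)=S^jy-\alpha\sigma\sum_{i<j}S^iB\,\zeta_i'.$$

The variable $Y_j$ has the law of the $j$-th step of the chain $y\mapsto S(x)y-\alpha\sigma B(x)\zeta$.

We have $|S^i|\le e^{-c\alpha i}$. After decreasing $c$, the product rule and (4.2) bound the $l$-th derivatives of $S^i$ and $S^iB$ by $Cr^{\gamma-l}e^{-c\alpha i}$ for $l=1,2,3$. These bounds justify the differentiations under sums and expectations below.

Set $q=1+|y|/r$. For deterministic matrices $M_i$, the Marcinkiewicz–Zygmund inequality gives $\|\sum M_i\zeta_i'\|_p\lesssim(\sum|M_i|^2)^{1/2}$. Therefore

$$\begin{aligned}\|Y\|_p&\lesssim r,&\|\nabla^lY\|_p&\lesssim r^{1+\gamma-l}\quad(l=1,2,3),\\ \|Y_j-Y\|_p&\lesssim rq\,e^{-c\alpha j},\qquad&\|\nabla_x(Y_j-Y)\|_p&\lesssim r^\gamma q\,e^{-c\alpha j}.\end{aligned}\tag{4.3}$$

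The averaged force is $F(x)=\mathbb E\,b(x,Y(x))$.

**Lemma 4.4.** *There is a function $U=U_n$ with*

$$|U|\lesssim r^2,\quad|\nabla U|\lesssim r^{1+\gamma},\quad|\nabla^2U|\lesssim r^\gamma,\quad[\nabla^2U]_\gamma\lesssim1,\quad|F-\nabla U|\lesssim r^2+r^\kappa.$$

Its proof follows that of the theorem.

*Part 2: Removing the fluctuating force.* Define

$$\chi(x,y)=\alpha\sum_{j\ge0}\mathbb E\big[b(x,Y_j)-b(x,Y)\big].$$

By (3.3) and (4.3), the $j$-th expectation is $O((rq)^{1+\gamma}e^{-c\alpha j})$. Its $y$-derivative is $\mathbb E[\partial_yb(x,Y_j)]S^j$. Its $x$-derivative is the expectation of

$$\big(\partial_xb(x,Y_j)-\partial_xb(x,Y)\big)+\partial_yb(x,Y_j)\nabla_x(Y_j-Y)+\big(\partial_yb(x,Y_j)-\partial_yb(x,Y)\big)\nabla Y.$$

The same estimates bound both derivatives by $Cr^\gamma q^2e^{-c\gamma\alpha j}$. Hence

$$|\chi|\lesssim(r+|y|)^{1+\gamma},\qquad|\nabla\chi|\lesssim r^\gamma q^2.\tag{4.4}$$

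Let $\hat y_k=S(x_k)y_k-\alpha\sigma B(x_k)\zeta_k$. The Markov property of the frozen chain gives

$$\mathbb E_k\,\chi(x_k,\hat y_k)=\chi(x_k,y_k)-\alpha\big(b(x_k,y_k)-F(x_k)\big).$$

By (4.4), $\chi(x_k,\hat y_k)$ differs from this conditional mean by $O_*(\alpha\sigma r^\gamma)=O_*(\sqrt\alpha\,r^{1+\gamma})$.

By (3.4), (3.5), (4.1) and (4.2), the pair $(x_{k+1},y_{k+1})$ differs from $(x_k,\hat y_k)$ by $O_*(\alpha r^{1+\gamma})$. The corresponding values of $\chi$ therefore differ by $O_*(\alpha r^{1+2\gamma})=o_*(\alpha\sigma^2)$.

Set $z_k=x_k-\chi(x_k,y_k)$ and $E=U+\sigma^2R$. Then $\nabla E(z_k)-\nabla E(x_k)=O_*(r^{1+2\gamma})$. Combining these facts with (3.4) and Lemma 4.4 yields

$$z_{k+1}=z_k-\alpha\nabla E(z_k)+\tilde m_k+o_*(\alpha\sigma^2),\tag{4.5}$$

with martingale differences $\tilde m_k=O_*(\sqrt\alpha\,r^{1+\gamma})$. By (4.4) and Lemma 3.2, $\max_{k\le N}|z_k-x_k|\to0$ in probability.

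*Part 3: A family of energy inequalities.* Fix $v\in\mathbb R^m$ and $\varepsilon\in(0,\frac12)$. With $\ell$ from (1.3), put $E^v(z)=E_\ell(z)+\sigma^2v\cdot z$. The mollifier is even and $[\nabla^2E]_\gamma\lesssim1$, so $|\nabla E_\ell-\nabla E|\lesssim\ell^{1+\gamma}\ll\sigma^2$. Thus (4.5) becomes

$$z_{k+1}=z_k-\alpha\nabla E^v(z_k)+g_k,\qquad g_k=\alpha\sigma^2v+\tilde m_k+o_*(\alpha\sigma^2).$$

We apply Lemma 3.3 to $\mathcal E(x)=\ell^{-2-\gamma}E^v(\ell x)$ and $a=\alpha\ell^\gamma$. The third and fourth derivatives of $\mathcal E$ are bounded by (4.2). Since $|\nabla E^v|\lesssim r^{1+\gamma}\le\ell$, we also have

$$a(1+\|\nabla\mathcal E\|_\infty+\|\nabla^2\mathcal E\|_\infty)\lesssim\alpha\to0.$$

Let $V_k=\ell^{2+\gamma}\mathcal V(z_k/\ell)$ and $u_k=\ell^{1+\gamma}u(z_k/\ell)$. The lemma gives $|u_k|\lesssim r^{1+\gamma}$ and

$$|V_k-E^v(z_k)|\lesssim\ell^{(1-\gamma)/2}r^{3(1+\gamma)/2}\le r^{2+\gamma}.$$

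Together with $|U|\lesssim r^2$, this shows that, uniformly in $k$,

$$\sigma^{-2}V_k=R(z_k)+v\cdot z_k+o(1).\tag{4.6}$$

Because $\ell^{2+\gamma}=r^{2+2\gamma}$, we have $g_k/\ell=O_*(\sqrt a)$. After multiplication by $\ell^{2+\gamma}$, the last term of (3.7) is therefore $O_*(\alpha r^{2\kappa})=o_*(\alpha\sigma^4)$. Young's inequality now gives

$$\begin{aligned}V_{k+1}-V_k&\le-(1-\varepsilon)\alpha|u_k|^2+u_k\cdot g_k+o_*(\alpha\sigma^4)\\&\le\frac{\alpha\sigma^4|v|^2}{4(1-2\varepsilon)}+u_k\cdot\tilde m_k+o_*(\alpha\sigma^4).\end{aligned}$$

Since $3\kappa\le4+4\gamma$, the martingale term satisfies

$$\sum_{k<N}\mathbb E|u_k\cdot\tilde m_k|^2\lesssim\sigma^{-2}r^{4+4\gamma}\le\sigma^{-2}r^{3\kappa}\ll\sigma^4 .$$

Sum over $k$, divide by $\sigma^2$, and use Doob's inequality and (4.6). As $\varepsilon$ is arbitrary, we obtain

$$R(X_n(t))-R(X_n(s))+v\cdot\big(X_n(t)-X_n(s)\big)\le\tfrac14|v|^2(t-s)+o(1).\tag{4.7}$$

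Here $o(1)$ tends to zero in probability, uniformly in $0\le s\le t\le T$.

*Part 4: Passage to the limit.* Take $v=\pm M e_i$ in (4.7). Each coordinate of $X_n(t)-X_n(s)$ is then at most $\|R\|_\infty/M+M(t-s)/4+o(1)$ in absolute value. Choosing first $M$ large and then $t-s$ small proves C-tightness.

Almost surely, a limit point $X$ satisfies (4.7) without the error term for all rational $v$, hence for all $v$. The choice $v=2(X(t)-X(s))/(t-s)$ gives (3.6), and Lemma 3.2 completes the proof. ∎

*Proof of Lemma 4.4.* Let $H(x)=\nabla^2_y\Lambda(x,0)$, and split $\Lambda=\frac12y^\top H_r(x)y+\tilde\Lambda$.

*The remainder.* By (3.3) and (4.2), $|\nabla^2\tilde\Lambda|\lesssim r^\gamma q^2$. Both $\tilde\Lambda$ and its gradient vanish at $y=0$, so

$$|\nabla^l\tilde\Lambda|\lesssim r^{2+\gamma-l}q^4\qquad(l=0,1,2).$$

The $\gamma$-Hölder quotient of $\nabla^2\tilde\Lambda$ between two points with weights $q,q'$ is $O((q+q')^2)$. For distances above $r$ this follows from the bound on $\nabla^2\tilde\Lambda$. For smaller distances it follows from $[\nabla^2\Lambda]_\gamma\lesssim1$ and the bound $Cr^{\gamma-1}q^2$ on the third derivatives of the quadratic part.

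Put $U^{(1)}(x)=\mathbb E\,\tilde\Lambda(x,Y(x))$. By (4.3), the $l$-th derivative of $x\mapsto(x,Y(x))$ is $O(r^{1-l})$ in every $L^p$ for $l=1,2,3$. The chain rule and Hölder's inequality give $|\nabla^lU^{(1)}|\lesssim r^{2+\gamma-l}$ for $l\le2$. For $|x-x'|\le r$ they also give

$$|\nabla^2U^{(1)}(x)-\nabla^2U^{(1)}(x')|\lesssim|x-x'|^\gamma+r^{\gamma-1}|x-x'|.$$

Hence $[\nabla^2U^{(1)}]_\gamma\lesssim1$. Moreover,

$$\nabla U^{(1)}-\mathbb E\,(\nabla_x\tilde\Lambda)(x,Y)=\mathbb E\big[(\nabla Y)^\top\nabla_y\tilde\Lambda(x,Y)\big]=O(r^{1+2\gamma}).$$

*The quadratic part.* Its contribution to $F$ is $\frac12r^2\,\Sigma(r):\nabla H_r$, where the colon contracts the matrix indices and

$$\Sigma(t)=\alpha\sum_{i\ge0}(I-\alpha A_t)^iBB^\top(I-\alpha A_t)^i .$$

As in Part 1, $|\Sigma|\lesssim1$, $|\partial_t\Sigma|\lesssim t^{\gamma-1}$, and $|\nabla^l\Sigma|\lesssim t^{\gamma-l}$ for $l=1,2,3$. Consequently

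$$\partial_t(\Sigma:\nabla H_t)-\nabla(\Sigma:\partial_tH_t)=\partial_t\Sigma:\nabla H_t-\nabla\Sigma:\partial_tH_t=O(t^{2\gamma-2}).$$

Set $U^{(2)}=-\frac12r^2\int_r^1\Sigma(t):\partial_tH_t\,dt$. Integrating the last identity over $[r,1]$ and using $\kappa<1+2\gamma$ gives

$$\big|\tfrac12r^2\,\Sigma(r):\nabla H_r-\nabla U^{(2)}\big|\lesssim r^2+r^2\int_r^1t^{2\gamma-2}dt\lesssim r^2+r^\kappa.$$

The $l$-th derivative of the integrand in $U^{(2)}$ is $O(t^{\gamma-1-l})$. Since $0<\gamma<1$, we get $|U^{(2)}|\lesssim r^2$ and $|\nabla^lU^{(2)}|\lesssim r^{2+\gamma-l}$ for $l=1,2,3$. Interpolation gives $[\nabla^2U^{(2)}]_\gamma\lesssim1$. Thus $U=U^{(1)}+U^{(2)}$ has all the required properties. ∎

## 5 Examples

In this section $T=1$, $w=(x,y)\in\mathbb R^3\times\mathbb R$, $w_0=0$, and the $\zeta_k$ are independent random signs. Fix a smooth function $R\ge2$ on $\mathbb R^3$ that is constant outside a compact set and equals $5-e_1\cdot x$ for $|x|\le2$. Consider

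$$L(x,y)=\tfrac12y^2+\phi(x,y),\qquad \hat L(x,y,\eta)=L(x,y)-\sqrt2\,y\eta+R(x)\eta^2.\tag{5.1}$$

We call $\phi$ a *perturbation* if $\phi\in C^{2,\gamma}$, $|\phi|\le y^2/4$, and $\nabla^2\phi=0$ on $\{y=0\}$. In that case $\hat L\ge(y/2-\sqrt2\eta)^2$, so the system is admissible.

For every perturbation, $\Gamma=\{y=0\}\cong\mathbb R^3$ and $\mathrm{Reg}=R$. The Hessian of $L$ on $\Gamma$ is a fixed constant matrix, and the solution of (1.2) is $t\mapsto te_1$.

Among curves $c:[0,1]\to\mathbb R^3$ with $c(0)=0$, let $\mathcal C_1$ be the dissipative ones and $\mathcal C_2$ the continuous ones. Each class has a convenient uniformly dense subset.

- A curve lies in $\mathcal C_1$ exactly when it is Lipschitz and $|\dot c|^2\le e_1\cdot\dot c$ almost everywhere. This says that $\dot c$ lies in the closed ball with centre $e_1/2$ and radius $1/2$. Let $\mathcal C_1'$ be the smooth curves with velocity in the open ball. Mollifying $\dot c$ and contracting it towards $e_1/2$ shows density.
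- Let $\mathcal C_2'$ be the smooth embedded curves. In three dimensions they are dense: take a polygonal approximation with vertices in general position and round the corners.

**Theorem 5.1.** *Let $0<\gamma<1$, $\alpha_n,\sigma_n\to0$ and $i\in\{1,2\}$.*

*(a) If $\limsup\alpha_n/\sigma_n^{\theta_i}=\infty$, there is one perturbation $\phi$, independent of $n$, such that every curve in $\mathcal C_i$ is the uniform limit in probability of a subsequence of $(W_n)$. The seminorm $[\nabla^2\phi]_\gamma$ can be taken arbitrarily small.*

*(b) If $\limsup\alpha_n/\sigma_n^{\theta_i}>0$, then each curve in $\mathcal C_i'$ is such a limit for some perturbation.*

**Corollary 5.2.** *Let $\gamma\in(0,1]$ and $\alpha_n,\sigma_n\to0$.*

1. *$W_n$ converges to the solution of (1.2) for every admissible system of class $\gamma$ if and only if $\alpha_n/\sigma_n^{\theta_1}\to0$.*
2. *$\big(\mathrm{Reg}(W_n(1))-\mathrm{Reg}(w_0)\big)_+\to0$ in probability for every such system if and only if $\alpha_n/\sigma_n^{\theta_2}\to0$.*

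*The first property holds for all sequences exactly when $\gamma=1$. The second holds for all sequences exactly when $\gamma\ge(\sqrt5-1)/2$.*

*Proof.* Theorems 4.1 and 4.2 give sufficiency. For necessity, apply Theorem 5.1(b) to $te_1/2\in\mathcal C_1'$ and to $-te_1\in\mathcal C_2'$. The latter curve is the gradient *ascent* of the regularizer. Finally, $\alpha_n/\sigma_n^{\theta}\to0$ for all sequences if and only if $\theta\le0$. ∎

To prove Theorem 5.1, we first build perturbations that work for a single $n$, and then add them up.

### 5.1 A building block

*Cell data* consist of

- a phase $\Theta:\mathbb R^3\to\mathbb R^d$;
- a potential $V(x,X)\in\mathbb R$ and a corrector $\omega(x,X)\in\mathbb R^3$, both $2\pi$-periodic in each coordinate of $X\in\mathbb R^d$;
- a matrix field $D(x)=\sum_{j=1}^Ja_j(x)^2\,\xi_j\otimes\xi_j$, with fixed vectors $\xi_j\in\mathbb R^3$ and $J\ge0$.

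The functions $\nabla\Theta,V,\omega,a_j$ must be smooth and bounded together with all their derivatives. Write $\tilde\nabla=\sum_l\nabla\Theta_l(x)\,\partial_{X_l}$ and $f=-\nabla R-\tilde\nabla V$. We require the *cell equation*

$$f+(f\cdot\tilde\nabla)\omega+(D:\tilde\nabla^2)\omega=v(x),\tag{5.2}$$

with a right-hand side that does not depend on $X$.

**Proposition 5.3.** *Fix cell data and wavelengths $\lambda=\lambda_n$ with $\sigma^2\ll\lambda\le r$. If $J>0$, assume also $\lambda\ll r$. There are smooth functions $\phi_n$, supported in $\{r\le y\le2r\}$, with*

$$[\nabla^2\phi_n]_\gamma\lesssim\frac{\sigma^2}{\lambda^{1+\gamma}}+\mathbf 1_{J>0}\,\frac{\sigma\sqrt\lambda}{r^{1+\gamma}},\tag{5.3}$$

*such that $W_n$, run with $\phi=\phi_n$, converges uniformly in probability to $(c,0)$, where $\dot c=v(c)$ and $c(0)=0$.*

*Proof.* *Part 1: Construction.* Put $\beta=\sigma\sqrt\lambda$, so that $\sigma^2\ll\beta\ll\lambda$. Let $p_1,\dots,p_{2J}$ be the functions $r\,a_j(x)\cos(\xi_j\cdot x/r)$ and $r\,a_j(x)\sin(\xi_j\cdot x/r)$. They satisfy

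$$\nabla^lp_i=O(r^{1-l}),\qquad\sum_i\nabla p_i\otimes\nabla p_i=D+O(r^2).$$

Choose $\psi,h_1,\dots,h_{2J}\in C_c^\infty((1,2))$ such that the $h_i$ have disjoint supports, and such that $\psi$ and every $(h_i')^2$ have mean $1$ under the standard Gaussian law. Define

$$g_i(Y)=\alpha^{-1}\Big(h_i(Y)-\mathbb E\,h_i\big((1-\alpha)Y+\sqrt{2\alpha}\,\zeta\big)\Big).$$

For small $\alpha$ the $g_i$ are supported in $(1,2)$. By Taylor's theorem they are uniformly bounded in $C^3$. Set

$$\phi_n(x,y)=\sigma^2\lambda\,V\big(x,\Theta(x)/\lambda\big)\,\psi(y/r)+\beta\sum_ip_i(x)\,g_i(y/r).$$

For $l\le3$, the $l$-th derivatives of the two terms are $O(\sigma^2\lambda^{1-l})$ and $O(\beta r^{1-l})$. Interpolation gives (5.3). We also have $|\nabla\phi_n|\lesssim\beta$.

Write $w_k=(x_k,rY_k)$ and $\hat Y_k=(1-\alpha)Y_k+\sqrt{2\alpha}\,\zeta_k$. The iteration gives

$$x_{k+1}-x_k=-\alpha\nabla_x\phi_n-\alpha\sigma^2\nabla R=O(\alpha\beta),\qquad Y_{k+1}=\hat Y_k+O(\alpha\beta/r).\tag{5.4}$$

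In particular $|Y_k|\lesssim\alpha^{-1/2}$ and $\mathbb EY_k^2\lesssim1$. The normal coordinate $rY_k$ is therefore $O(\sigma)$.

*Part 2: Two corrections.* Let $z_k=x_k-\beta\sum_i\nabla p_i(x_k)h_i(Y_k)$. In $z_{k+1}$, evaluating the sum at $(x_k,\hat Y_k)$ instead of $(x_{k+1},Y_{k+1})$ causes an error $O(\alpha\beta^2/r)$. This error is absent if $J=0$, and is $o(\alpha\sigma^2)$ otherwise.

By construction, $h_i(\hat Y_k)-h_i(Y_k)$ has conditional mean $-\alpha g_i(Y_k)$. Its centered part is $\sqrt{2\alpha}\,h_i'(Y_k)\zeta_k+O(\alpha)$. The terms containing $g_i$ therefore cancel, and

$$z_{k+1}-z_k=\alpha\sigma^2\big(f_k+o(1)\big)+m_k,\qquad f_k=-\nabla R-\psi(Y_k)\tilde\nabla V.$$

Here and below, coefficients are evaluated at $(x_k,\Theta(x_k)/\lambda)$, and the $o(1)$ terms are uniform. The martingale differences $m_k$ are $O(\sqrt\alpha\beta)$. Since the $h_i$ have disjoint supports,

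$$\mathbb E_k[m_k\otimes m_k]=2\alpha\beta^2\big(D_k+o(1)\big),\qquad D_k=\sum_ih_i'(Y_k)^2\,\nabla p_i\otimes\nabla p_i .$$

Next let $\Psi(z)=z+\lambda\,\omega(z,\Theta(z)/\lambda)$. Because $z_k-x_k=O(\beta)=o(\lambda)$,

$$\nabla\Psi(z_k)=I+\tilde\nabla\omega+o(1),\qquad\lambda\nabla^2\Psi(z_k)=\tilde\nabla^2\omega+o(1),\qquad\nabla^3\Psi=O(\lambda^{-2}).$$

Taylor's formula and $\beta^2=\sigma^2\lambda$ give

$$\mathbb E_k\big[\Psi(z_{k+1})-\Psi(z_k)\big]=\alpha\sigma^2\Big(f_k+(f_k\cdot\tilde\nabla)\omega+(D_k:\tilde\nabla^2)\omega+o(1)\Big).\tag{5.5}$$

Indeed, the cubic remainder and the quadratic terms involving the drift are $O(\alpha\sigma^2\sqrt\alpha\,\beta/\lambda)$. The martingale part of $\Psi(z_k)$ has total variance $O(N\alpha\beta^2)=O(\lambda)$, so it vanishes uniformly in probability.

*Part 3: Averaging over $Y_k$.* If $\psi(Y_k)$ and all $h_i'(Y_k)^2$ are replaced by $1$, the bracket in (5.5) becomes $v(x_k)+o(1)$, by (5.2). The difference is a finite sum of terms $\mu_k\varphi(Y_k)$, where $\varphi$ is $\psi-1$ or $(h_i')^2-1$. Each coefficient $\mu_k$ is a bounded function of $x_k$ with Lipschitz constant $O(1/\lambda)$. By (5.4), $\mu_{k+1}-\mu_k=o(\alpha)$.

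For a Lipschitz function $\varphi$ with Gaussian mean zero, Stein's equation $u''-Yu'=\varphi$ has a solution with $u(0)=0$ and bounded $u',u'',u'''$ [CGS11, Lemma 2.4]. By (5.4) and $|Y_k|\lesssim\alpha^{-1/2}$,

$$u(Y_{k+1})-u(Y_k)=\alpha\varphi(Y_k)+\sqrt{2\alpha}\,u'(Y_k)\zeta_k+o(\alpha)(1+|Y_k|).$$

Multiply by $\sigma^2\mu_k$ and sum by parts. This writes $\alpha\sigma^2\sum_{k<j}\mu_k\varphi(Y_k)$, for $j\le N$, as a sum of three terms:

- a boundary term of size $O(\sigma^2\alpha^{-1/2})=O(\sigma^3/r)=o(1)$;
- a martingale with total variance $O(\sigma^2)$;
- a remainder bounded by $o(\alpha\sigma^2)\sum_{k\le N}(1+|Y_k|)$, whose mean tends to zero.

All three vanish uniformly in probability. Since $\Psi(z_k)=x_k+O(\lambda)$, we conclude that

$$x_j=\alpha\sigma^2\sum_{k<j}v(x_k)+o(1),$$

uniformly in probability. Gronwall's inequality finishes the proof. ∎

### 5.2 Friction

**Lemma 5.4.** *For each $c\in\mathcal C_1'$ there are cell data with $J=0$ and $v(c(t))=\dot c(t)$.*

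*Proof.* Extend $c$ smoothly a little beyond $[0,1]$, and put $\nu=e_1-\dot c$. The condition on $\dot c$ gives $e_1\cdot\dot c>0$ and $0<|\nu|^2<e_1\cdot\nu$. Near the curve, define $t=t(x)$ by $e_1\cdot c(t)=e_1\cdot x$, and set

$$\Theta(x)=\int_0^{t}\nu\cdot\dot c+\nu(t)\cdot(x-c(t)).$$

Then $\nabla\Theta(c(t))=\nu(t)$. Extend $\Theta$ to a smooth function with compact support.

Choose a smooth function $0\le s<1$, compactly supported in $\{|x|<2,\ \nabla\Theta\ne0\}$, such that $1-\sqrt{1-s^2}=|\nu|^2/(e_1\cdot\nu)$ along the curve. With $d=1$, define

$$V=\frac{e_1\cdot\nabla\Theta}{|\nabla\Theta|^2}\,s\cos X,\qquad\omega=\frac{\nabla\Theta}{|\nabla\Theta|^2}\int_0^X\Big(\frac{\sqrt{1-s^2}}{1+s\sin X'}-1\Big)dX',$$

and extend both by zero outside the support of $s$. The integrand has mean zero, so $\omega$ is periodic.

On the support of $s$ we have $f\cdot\nabla\Theta=(e_1\cdot\nabla\Theta)(1+s\sin X)$. Substitution gives (5.2) with

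$$v=-\nabla R-\big(1-\sqrt{1-s^2}\big)\frac{e_1\cdot\nabla\Theta}{|\nabla\Theta|^2}\nabla\Theta .$$

Along the curve this equals $e_1-\nu=\dot c$. ∎

### 5.3 Ratchets

**Lemma 5.5.** *Every $v\in C_c^\infty(\mathbb R^3;\mathbb R^3)$ is the right-hand side of (5.2) for some cell data.*

*Proof.* Take $\Theta(x)=x$. In this proof, $\nabla$ acts on $X\in\mathbb T^3$ except in $\nabla R$, and $\langle\cdot\rangle$ is the mean over $\mathbb T^3$. We prescribe the invariant density first and then solve for the potential.

*Part 1: The velocity is affine in $D$.* Let $\rho>0$ be smooth on $\mathbb T^3$ with $\langle\rho\rangle=1$. For fixed $x$ and positive definite $D$, let $V$ be the mean-zero solution of the elliptic equation

$$\operatorname{div}\mathcal J=0,\qquad\mathcal J:=\rho f-D\nabla\rho,\qquad f=-\nabla R(x)-\nabla V.$$

This says that $\rho$ lies in the kernel of the adjoint of $f\cdot\nabla+D:\nabla^2$. That operator has index zero, and by the maximum principle its kernel consists of the constants. By the Fredholm alternative, (5.2) has a unique mean-zero solution $\omega$ when its right-hand side is $\langle\rho f\rangle=\langle\mathcal J\rangle$. Both $V$ and $\omega$ depend smoothly on $(\nabla R(x),D)$.

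For $e\in\mathbb R^3$, let $\chi_e$ be the mean-zero solution of

$$\operatorname{div}\big(\rho(e+\nabla\chi_e)\big)=0.\tag{5.6}$$

Since $\mathcal J$ is divergence-free, $\langle\mathcal J\rangle\cdot e=\langle\mathcal J\cdot(e+\nabla\chi_e)\rangle$. The term containing $V$ vanishes by (5.6). Hence

$$\langle\mathcal J\rangle=-\mathsf A\nabla R(x)+\mathsf B(D),\qquad\mathsf B(D)\cdot e=-\langle D\nabla\rho\cdot\nabla\chi_e\rangle,$$

where the matrix $\mathsf A$ depends only on $\rho$. The formula defines $\mathsf B$ as a linear map on all symmetric matrices. Testing (5.6) with $\log\rho$ shows that $\mathsf B(I)=0$.

*Part 2: A density for which $\mathsf B$ is onto.* Take $\rho=1+\varepsilon\varphi$ with

$$\varphi=\sum_i\cos X_i+\sum_{i<j}\sin(X_i+X_j)=:\sum_\xi\varphi_\xi,$$

where $\xi$ runs over the six wave vectors $e_i$ and $e_i+e_j$. Equation (5.6) reads $\Delta\chi_e=-\varepsilon\operatorname{div}(\varphi(e+\nabla\chi_e))$. Therefore, in $L^2$,

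$$\nabla\chi_e=-\varepsilon\sum_\xi\frac{(\xi\cdot e)\,\xi}{|\xi|^2}\varphi_\xi+O(\varepsilon^2).\tag{5.7}$$

For $i<j$ let $D^{ij}=e_i\otimes e_j+e_j\otimes e_i$. Then $D^{ij}:\nabla^2\varphi=\Delta\sin(X_i+X_j)$, and integration by parts gives

$$\mathsf B(D^{ij})\cdot e=\varepsilon\big\langle\sin(X_i+X_j)\,\Delta\chi_e\big\rangle=\varepsilon^2\big\langle\varphi\cos(X_i+X_j)\,(e_i+e_j)\cdot(e+\nabla\chi_e)\big\rangle.$$

The term of order $\varepsilon^2$ vanishes because $\langle\varphi\cos(X_i+X_j)\rangle=0$.

After inserting (5.7), we need the means $\langle\varphi_\xi\varphi_{\xi'}\cos(X_i+X_j)\rangle$. They vanish unless $\pm\xi\pm\xi'=e_i+e_j$. Comparing sums of coordinates shows that this forces $\{\xi,\xi'\}=\{e_i,e_j\}$, and then the mean is $1/4$. Thus

$$\mathsf B(D^{ij})=-\tfrac14\varepsilon^3(e_i+e_j)+O(\varepsilon^4).$$

The three vectors $e_i+e_j$ form a basis of $\mathbb R^3$. Fix $\varepsilon>0$ so small that $\rho>0$ and the $\mathsf B(D^{ij})$ also form a basis.

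*Part 3: Choice of $D$.* Define $d_{ij}\in C_c^\infty(\mathbb R^3)$ by $\sum_{i<j}d_{ij}\,\mathsf B(D^{ij})=v+\mathsf A\nabla R$. For a constant $M>\max\|d_{ij}\|_\infty$, set

$$D=\sum_{i<j}\sum_\pm\tfrac12(M\pm d_{ij})\,(e_i\pm e_j)\otimes(e_i\pm e_j)=2MI+\sum_{i<j}d_{ij}D^{ij}.$$

This field is positive definite, has the required form, and gives $\langle\mathcal J\rangle=v$. Outside a compact set $D$, $V$ and $\omega$ do not depend on $x$, so the boundedness requirements hold. ∎

### 5.4 One loss for all curves

*Proof of Theorem 5.1.* Pass to a subsequence along which $\alpha_n/\sigma_n^{\theta_i}$ tends to its upper limit. Put $\delta_n=\sigma^2/r^{1+\gamma}$ if $i=1$, and $\delta_n=\sigma^2/r^\kappa$ if $i=2$. By (3.1), $\delta_n\to0$ in case (a), and $\delta_n$ is bounded in case (b).

Let $c\in\mathcal C_i'$. We obtain blocks $\phi_n$ that steer the $n$-th run along $c$ as follows.

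- For $i=1$, use Lemma 5.4 and Proposition 5.3 with $\lambda=r$. The bound (5.3) is $O(\delta_n)$.
- For $i=2$, the embedded curve $c$ is an integral curve of a smooth field with compact support. Use Lemma 5.5 and Proposition 5.3 with $\lambda=\ell$. Since $r^{2+2\gamma}=\ell^{2+\gamma}$, the bound (5.3) is $O(\delta_n+\sqrt{\delta_n})$.

In both cases $\sigma^2\lesssim\lambda^{1+\gamma}\ll\lambda$, as the proposition requires.

In case (a), let $c_1,c_2,\dots$ run through a countable dense subset of $\mathcal C_i'$, visiting each element infinitely often, and let $M>0$ be arbitrary. In case (b), let all $c_j$ equal the given curve and take $M$ large. For every $j$, the blocks $\phi^j_n$ belonging to $c_j$ satisfy $[\nabla^2\phi_n^j]_\gamma\le M$ for large $n$. They vanish near $y=0$, so

$$|\nabla^l\phi_n^j|\lesssim M|y|^{2+\gamma-l}\,\mathbf 1_{\{r_n\le y\le2r_n\}}\qquad(l=0,1,2),\tag{5.8}$$

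with an absolute constant.

Choose $n_1$ so large that (5.8) implies $|\phi_n^j|\le y^2/4$ whenever $r_n\le r_{n_1}$, and so that the first block satisfies the bound $M$. For $j\ge2$, choose $n_j>n_{j-1}$ so large that the following hold.

1. $r_{n_j}<r_{n_{j-1}}/4$ and $[\nabla^2\phi^j_{n_j}]_\gamma\le M$.
2. With probability at least $1-1/j$, run $n_j$ with the block $\phi^j_{n_j}$ alone stays within $\min(1/j,\,r_{n_{j-1}}/2)$ of $(c_j,0)$. On this event it never meets the earlier blocks, so adding them does not change it.
3. Adding $\phi^j_{n_j}$ to the sum of the earlier blocks changes each of the runs $n_1,\dots,n_{j-1}$ by at most $2^{-j}$.

Condition 3 can be met because each run has finitely many steps and finitely many noise outcomes. It therefore depends continuously on $\nabla\phi$ in the supremum norm, and $\|\nabla\phi_n^j\|_\infty\to0$ by (5.8).

Let $\phi=\sum_j\phi^j_{n_j}$. By (5.8) the series converges in $C^2$, and $\nabla^2\phi=0$ on $\{y=0\}$. The supports are disjoint, so $|\phi|\le y^2/4$. At most two terms contribute at any pair of points, so $[\nabla^2\phi]_\gamma\le2M$. Thus $\phi$ is a perturbation.

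For this $\phi$, conditions 2 and 3 give

$$\mathbb P\big(\|W_{n_j}-(c_j,0)\|_\infty\le1/j+2^{-j}\big)\ge1-1/j.$$

This proves (b). It also proves (a), since in that case every curve in $\mathcal C_i$ is the limit of a subsequence of $(c_j)$. ∎

## 6 Discussion and outlook

### 6.1 Consequences for smooth losses

Each single block in Section 5 gives a $C^\infty$ loss. Under the hypothesis of Theorem 5.1(a), these losses converge to $y^2/2$ in $C^{2,\gamma}$, yet the iterates follow a prescribed curve. So even among smooth losses, no error bound for (1.2) that vanishes for arbitrary $\alpha,\sigma\to0$ can depend on $L$ only through $\Gamma$, the spectral gap and a $C^{2,\gamma}$ norm with $\gamma<1$.

### 6.2 Scope of the results

We have placed all the roughness in $L$, in order to vary the loss while keeping (1.2) fixed. If a scheme such as DropConnect is applied to a rough loss, then $G$ is rough too, and $\mathrm{Reg}$ need not be differentiable. Our theorems do not cover that situation. They also start on $\Gamma$, and so omit the initial descent treated in [SSP24]. The examples are worst cases, and we make no claim that the losses of particular networks contain such ratchets.

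### 6.3 Open questions

The proof of Theorem 4.2 uses (3.2), which says that the leading noise is normal to $\Gamma$. For sign-changing $\hat L$ the noise can heat the tangential directions directly, and the second threshold may differ. Our ratchet also uses several tangential directions. We do not know the sharp second threshold when $\Gamma$ is restricted to be a curve or a surface.

## Appendix A. Proof of Lemma 3.3

Let $\nu(t)=1+\sqrt{1+t^2}-t$. Then $\nu(t)\ge1+\max(-t,0)$, and $\nu(t)\le2$ for $t\ge0$. Both $\nu'$ and $\nu''$ are bounded. Define the matrix $\Xi(z)=\nu(\nabla^2\mathcal E(z))$.

In an eigenbasis, the first two derivatives of a function of a symmetric matrix are given by the first and second divided differences of the scalar function (the Daleckii–Krein formulas; see [Bha97, Section V.3]). Hence $|\nabla\Xi|$ and $|\nabla^2\Xi|$ are bounded in terms of $m$ and $C_0$ alone.

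For a constant $M\ge1$ to be chosen, set

$$\Phi(z,p)=\mathcal E(z)+\frac M2\,p^\top\Xi(z)p+\frac{M^2}3|p|^3,\qquad\mathcal V(x)=\min_{z+p=x}\Phi(z,p).$$

The minimum is attained because $\mathcal E$ is Lipschitz. Moreover,

$$0\le\mathcal E-\mathcal V\le\sup_{t\ge0}\big(t\|\nabla\mathcal E\|_\infty-t^3/3\big)\le\|\nabla\mathcal E\|_\infty^{3/2}.$$

Let $(z,p)$ be the lexicographically smallest minimizer, which is a Borel function of $x$. Put

$$u=\nabla_p\Phi(z,p)=\big(M\,\Xi(z)+M^2|p|I\big)p.$$

**Descent.** Split $H=\nabla^2\mathcal E(z)$ into its positive and negative parts, $H=H_+-H_-$. Both commute with $\Xi(z)$, so

$$|u|\ge M^2|p|^2,\qquad|u|\ge M|H_-p|,\qquad u\cdot H_+p\ge Q:=(1+|p|)\,p^\top H_+p.$$

At the minimizer $\nabla_z\Phi=u$, which gives $\nabla\mathcal E(z)=u+O(M|p|^2)=u+O(|u|/M)$. By Taylor's formula,

$$\nabla\mathcal E(x)=\nabla\mathcal E(z)+Hp+O(|p|^2)=u+H_+p+O(|u|/M).\tag{A.1}$$

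Fix $M$ so large that both $O(|u|/M)$ terms are at most $\varepsilon|u|/3$. Then

$$|p|^2\le|u|\le2\|\nabla\mathcal E\|_\infty,\qquad u\cdot\nabla\mathcal E(x)\ge(1-\varepsilon/3)|u|^2+Q.\tag{A.2}$$

From now on, constants may depend on $M$.

**An upper expansion.** For $h\in\mathbb R^m$, let $h_-$ be its projection onto the negative eigenspaces of $H$, and let $h_+=h-h_-$. Use $(z+h_-,\,p+h_+)$ as a competitor for $\mathcal V(x+h)$, and expand $\Phi$.

The linear terms add up to $u\cdot h$. The two quadratic terms that could be large satisfy $h_-^\top Hh_-\le0$ and $h_+^\top\Xi(z)h_+\le2|h|^2$. All other terms are controlled by the bounds on $\nabla^3\mathcal E$, $\nabla\Xi$ and $\nabla^2\Xi$, and by the Hessian of $|p|^3$. This gives

$$\mathcal V(x+h)\le\mathcal V(x)+u\cdot h+C\,\mathcal R(h),\qquad\mathcal R(h):=(1+|p|)|h|^2+|p|^2|h_-|^2+|h|^3.\tag{A.3}$$

**One step.** Take $h=-a\nabla\mathcal E(x)+g$. Then $\mathcal R(h)\le4\mathcal R(a\nabla\mathcal E(x))+4\mathcal R(g)$. By (A.1),

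$$|\nabla\mathcal E(x)|^2\le C|u|^2+2\|\nabla^2\mathcal E\|_\infty\,p^\top H_+p,\qquad|(\nabla\mathcal E(x))_-|\le2|u|.$$

Assume $\delta\le1$. The hypothesis on $a$ and (A.2) give $a|\nabla\mathcal E(x)|\le1$ and $a(1+|p|^2)\le2\delta$. Therefore

$$\mathcal R(a\nabla\mathcal E(x))\le C\delta a\,(|u|^2+Q).$$

For small $\delta$, the contribution of this term to (A.3) is at most $\frac\varepsilon3a(|u|^2+Q)$.

Finally, $\mathcal R(g)\le C(1+|u|)|g|^2+|g|^3$. By Young's inequality and $a\le1$, its contribution to (A.3) is at most $\frac\varepsilon3a|u|^2+C(a+|g|^4/a)$. Inserting both bounds and (A.2) into (A.3) gives (3.7). ∎
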